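\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\PP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Group Distributionally Robust Learning\\ Has No Finite Reduction to Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

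\begin{document}
\maketitle

\begin{abstract}
Many distributionally robust objectives can be rewritten exactly as ordinary risk minimization with one or two auxiliary parameters. We ask whether the same is possible for the worst-group objective of multi-distribution learning. We allow any finite sequence of risk minimizations, each with a convex, identifiable or definable loss that may depend arbitrarily on the earlier minimizers. The answer is negative, already for logistic regression with two groups and two features. Quantitatively, suppose the admissible group weights form a $q$-dimensional set, the model has $d>q$ parameters, and the data take $n$ values. Then $qn\pm O(qd)$ parameters are sufficient and, in the worst case, necessary. For analytic, strictly convex margin losses, a size independent of $n$ is possible exactly when the weights are fixed or the loss is a polynomial. The proof rests on a version of Osband's principle that requires no differentiability.
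\end{abstract}

\section{Motivation: Can the adversary be absorbed into the loss?}

A distributionally robust learner plays against an adversary who chooses the test distribution. Often the adversary can be removed by a change of loss. The conditional value at risk of a loss $f(w,Z)$ is the minimum over $\eta$ of $\E[\eta+(f(w,Z)-\eta)_+/\alpha]$ \cite{RU}. Robust training then becomes plain risk minimization over $(w,\eta)$. Duality does the same for $f$-divergence balls with two auxiliary parameters \cite{DN}, and for Wasserstein balls with one \cite{BM}. Such formulas give unbiased stochastic gradients and make the theory of $M$-estimation available.

No such formula is known for \emph{group distributionally robust optimization} (group DRO), also studied as agnostic federated learning and multi-distribution learning \cite{MSS,Sagawa,HJZ}. Here the adversary mixes $m$ group distributions, and the standard algorithms simulate the game. There is a reason to hope for something simpler. For convex losses, the minimax model minimizes the ordinary risk under one mixture of the groups, the one with the largest Bayes risk. One could try to learn the weights of this mixture with an auxiliary loss, and then reweight. This leads to our question:
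\begin{center}
\textbf{Can the minimax model be obtained by finitely many ordinary risk minimizations?}
\end{center}

Comparing optimal \emph{values} does not decide the question, since the auxiliary losses need not resemble the robust objective. For least squares the answer is in fact yes: estimate the second moments of each group and solve the game offline.

We show that only polynomial losses allow this. For the others in our class, including the logistic and exponential losses, the number of parameters must grow linearly with the size of the sample space. When the model has at least as many parameters as there are groups, the best exact reduction is essentially to learn all differences between the group distributions, point by point. We first give necessary conditions that lead to this lower bound, then a reduction that matches it, and we end with open questions. All lower bounds concern exact recovery at the population level, that is, Fisher consistency.

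\section{Related work}

Gr\"unwald and Dawid \cite{GD} showed that minimax actions are Bayes actions against a distribution of maximal Bayes risk. Bailie and Derr \cite{BD} use this fact to describe which properties of a set of distributions a minimax objective can elicit. Its counterpart for group DRO is the equivalence with a suitable reweighting \cite{Sagawa,SB}. These results assert that the right weights exist. We ask whether risk minimization can find them.

Repeated calls to a weighted risk minimizer give \emph{approximate} minimax solutions, with a number of calls that grows with the accuracy \cite{CLSS,Diana}. Methods with a fixed number of training stages are used as heuristics \cite{JTT}. We know of no earlier lower bound for group DRO that permits both auxiliary parameters and freely designed losses.

For a single minimization, the least number of parameters needed to recover a statistic is its \emph{elicitation complexity} \cite{LPS,FK}. The standard lower bounds show that a minimizer stays optimal on an affine set of small codimension \cite{FK,RA,FFW}; Lemma~\ref{lem:flat} is of this kind. That argument alone cannot give our result. On our hard instances, the minimax model is already constant on affine sets of codimension at most $d+q$, cut out by the saddle point equations.

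The closest result is by Jia \cite{Jia}, who shows that the $p$-th central moment has identifiable elicitation complexity $p$, although two equations identify it. This gap disappears when a second minimization is allowed, as in conditional elicitation \cite{EKT}: one learns the mean first and the moment second. Our gap persists for any number of minimizations, and it covers nonsmooth convex losses.

The idea of obtaining restrictions from the symmetry of a Hessian goes back to Osband \cite{Osband}, and was developed under differentiability assumptions by Fissler and Ziegel \cite{FZ}. Proposition~\ref{prop:osband} obtains such a symmetry from convexity of the negative Bayes risk alone.

\section{Background: Minimax models and Bayes risks}

Let $\Z\subset\R^d$ be a set of $n$ points whose convex hull has $0$ in its interior. In classification, $z=yx$ is a feature vector multiplied by its label. Let $\PP$ be the set of tuples $P=(P_1,\dots,P_m)$ of distributions with full support on $\Z$. Throughout, the margin loss $\phi:\R\to[0,\infty)$ is real analytic, with $\phi''>0$ and $\phi'(0)\neq0$. Examples are $\log(1+e^{-x})$, $e^{-x}$ and $(1-x)^2$.

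\begin{definition}[Minimax model]
Let $\Lambda$ be a nonempty compact convex set of probability vectors in $\R^m$, and let $q=\dim\Lambda$. The \emph{minimax model} of $P\in\PP$ is
\begin{equation}\label{eq:dro}
w^*(P)=\argmin_{w\in\R^d}\ \max_{\lambda\in\Lambda}\ \sum_{g=1}^m\lambda_g\,\E_{Z\sim P_g}\,\phi(\ip wZ).
\end{equation}
\end{definition}

The objective is strictly convex and coercive, so $w^*(P)$ exists and is unique. Worst-group risk corresponds to the full simplex, with $q=m-1$. A fixed reweighting has $q=0$.

For any loss, the risk of a parameter is affine in $P$. The negative of the smallest risk, the negative \emph{Bayes risk}, is therefore convex. We use the following notions for a convex function $F$ on a relatively open convex set $O$.

\begin{definition}[Contact sets and flat directions]
A \emph{contact set} is a nonempty set of the form $\{F=a\}$, where $a$ is affine and $a\le F$ on $O$. The \emph{flat directions} at $P\in O$ are
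\[
W(P)=\{D: F\text{ is affine on }P+[-\epsilon,\epsilon]D\subset O\text{ for some }\epsilon>0\}.
\]
\end{definition}

A nonnegative affine function on a convex set is zero if it vanishes at a relative interior point. This gives a fact that we use repeatedly:
\begin{enumerate}[label=(F)]
\item\label{F} If $F$ is affine on a convex set $C$, then an affine minorant that touches $F$ at a relative interior point of $C$ touches $F$ on all of $C$.
\end{enumerate}
Contact sets are convex, and every point lies in one. By \ref{F}, for any contact set $C\ni P$ we have $W(P)=\{D:P\pm\epsilon D\in C\text{ for some }\epsilon>0\}$. Hence $W(P)$ is a linear space, and $\dim C\ge\dim W(P)$.

\section{Reductions to risk minimization}

Some restriction on the losses is needed, because one real number can encode all of $P$. We allow three classes.

\begin{definition}[Step]
A \emph{step of dimension $k$} consists of a set $\Theta\subseteq\R^k$ and a loss $\ell:\Theta\times\{1,\dots,m\}\times\Z\to\R$. On input $P$ it returns a minimizer over $\Theta$ of the risk $\sum_g\E_{Z\sim P_g}\ell(\theta,g,Z)$. At least one of the following must hold.
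\begin{enumerate}[label=(\alph*)]
\item \emph{Convex:} $\Theta$ and all functions $\ell(\cdot,g,z)$ are convex.
\item \emph{Identifiable:} for each $\theta$, the set of $P$ for which $\theta$ is a minimizer is empty or is the solution set in $\PP$ of $k$ affine equations.
\item \emph{Definable:} $\Theta$ and all $\ell(\cdot,g,z)$ are definable in an o-minimal structure on the real field \cite{vdD}.
\end{enumerate}
\end{definition}

Class (b) is the standard class of \cite{FK}. Class (c) contains every finite expression built from arithmetic, $\exp$, $\log$, maxima and case distinctions. It thus includes the usual nonconvex neural network losses. The loss sees the group label, so any known group proportions can be absorbed into it.

\begin{definition}[Reduction]
A \emph{pipeline} runs a fixed finite number of steps. Each step may depend arbitrarily on the minimizers returned so far, and the output is an arbitrary function of all the minimizers. The \emph{size} is the largest total dimension of the steps in a run. The pipeline is a \emph{reduction} for \eqref{eq:dro} if, for all $P\in\PP$, every step that is reached has a minimizer and every choice of minimizers leads to the output $w^*(P)$.
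\end{definition}

\begin{example}\label{ex:optimist}
The formula for the conditional value at risk is one convex step of dimension $d+1$. If the maximum in \eqref{eq:dro} is replaced by a minimum, then the loss $\lambda_g\phi(\ip wz)$ with parameter $(w,\lambda)$ solves the problem using $d+q$ parameters. A lower bound must therefore use the direction in which the weights are optimized.
\end{example}

\begin{theorem}[Size of a reduction]\label{thm:main}
Let $d\ge2$, $q\ge1$ and $n\ge2d+1$.
\begin{enumerate}[label=(\Roman*)]
\item If $\phi$ is not a polynomial, there is an $n$-point set $\Z$ on which every reduction has size at least
\[
\min\{q,d-1\}\,(n-2d)+1 .
\]
\item If $\phi$ and $\Lambda$ are definable in a common o-minimal structure, then every $n$-point set $\Z$ admits a two-step reduction of size $q(n-1)+d$. Without definability, there is a single convex step of size $(q+1)(n-1)$.
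\end{enumerate}
\end{theorem}

For $d>q$, the lower bound and the two-step upper bound differ by $O(qd)$, independently of $n$.

\subsection{Necessary conditions on a single step}

We first record that a step with few parameters has many flat directions.

\begin{lemma}\label{lem:flat}
Let $L\subseteq\PP$ be nonempty, convex and relatively open. Suppose a step of dimension $k$ has a minimizer at every $P\in L$, and let $F$ be its negative Bayes risk on $L$. Then $\dim W(P)\ge\dim L-k$ for all $P$ in some nonempty open convex subset $O$ of $L$.
\end{lemma}

\begin{proof}
The function $F$ is affine on any convex set with a common minimizer. This settles case (b).

In case (a), extend the losses by $+\infty$ outside $\Theta$, and let $\theta$ be a minimizer at $P$. By the sum rule \cite[Theorem 23.8]{Rock}, there are subgradients $v_{g,z}\in\partial\ell(\cdot,g,z)(\theta)$ with $\sum_{g,z}P_g(z)v_{g,z}=0$. Then $\theta$ is a minimizer at every point of $L$ satisfying the same $k$ equations.

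In case (c), $F$ is definable on any ball in $L$. By cell decomposition, there is a smaller ball $O$ on which $F$ is $C^2$ with a Hessian of constant rank. At each $P\in O$, the vector $-\nabla F(P)$ is the linear part of the risk of a minimizer. So $\nabla F(O)$ lies in a definable image of $\Theta$, which has dimension at most $k$. The Hessian thus has rank at most $k$, and the fibers of $\nabla F$ are manifolds without boundary of codimension at most $k$. They are also contact sets, hence convex, and so they are open in their affine hulls.
\end{proof}

The next proposition says that neighboring flats fit together symmetrically. We describe a flat by a point $P$ and spanning vectors $D_1,\dots,D_j$. The proposition provides infinitesimal motions of these data that preserve any prescribed equations.

\begin{prop}[Osband's principle without differentiability]\label{prop:osband}
Let $O$ be a nonempty relatively open convex subset of a Euclidean space $\V$. Let $F$ be convex on $O$, and let $j=\min_{P\in O}\dim W(P)$. Let $t:O\to\R$ be smooth, with nowhere vanishing gradient, and constant on every contact set. Fix a countable family $\mathcal F$ of smooth functions on $O\times\V^j$.

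Then there are $P\in O$, linearly independent directions $D_1,\dots,D_j$ of $O$, and symmetric operators $H_0,\dots,H_j$ on $\V$ with ranges parallel to $O$, such that:
\begin{enumerate}[label=(\roman*)]
\item\label{i} $t$ is constant near $P$ on $P+\spn(D_1,\dots,D_j)$;
\item\label{ii} $H_0$ is positive semidefinite and $\ip{\nabla t(P)}{H_0\nabla t(P)}>0$;
\item\label{iii} if $f\in\mathcal F$ vanishes at $(P,D_1,\dots,D_j)$, then its derivative there in the direction $(H_0v,\dots,H_jv)$ vanishes for every $v\in\V$.
\end{enumerate}
\end{prop}

The proof uses standard facts about functions of bounded variation (BV) on an open ball. For a BV map $u$, let $\tilde u$ be its approximate limit, where this exists. Let $\tilde{\mathrm D}u$ be the restriction of the derivative measure $\mathrm Du$ to the set where $\tilde u$ exists.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} The gradient of a finite convex function is locally BV. Its derivative is a symmetric positive semidefinite matrix-valued measure \cite[Section 6.3]{EG}.
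\item\label{B2} If $f$ is $C^1$ and Lipschitz, then $f\circ u$ is BV and $\tilde{\mathrm D}(f\circ u)=\nabla f(\tilde u)\,\tilde{\mathrm D}u$ \cite[Theorem 3.96]{AFP}.
\item\label{B3} For scalar $u$, the restriction of $\tilde{\mathrm D}u$ to $\{\tilde u=0\}$ is zero \cite[Proposition 3.92]{AFP}.
\end{enumerate}

\begin{proof}
\emph{Step 1: flats of minimal dimension are long.} We claim that if $\dim W(P)=j$, then $F$ is affine on $(P+W(P))\cap O$. Let $C$ be a contact set containing $P$. If the claim fails, then $C\cap(P+W(P))$ has a boundary point $P'\in O$ relative to $P+W(P)$. Since $P$ lies strictly between $P'$ and another point of $C$, we have $W(P')\subseteq W(P)$. The inclusion is strict because $P'$ is a boundary point. This contradicts the minimality of $j$.

Translate so that $0\in O$ and $\dim W(0)=j$. Put $W=W(0)$, and let $Y$ be its orthogonal complement in $\spn O$. We have $Y\ne\{0\}$, since the derivative of $t$ vanishes on $W$. Suppose $P_i\to0$ and $\dim W(P_i)=j$. By the claim and the continuity of $F$, every limit of the spaces $W(P_i)$ is contained in $W$, hence equals $W$. So there is $\delta>0$ with two properties:
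\begin{itemize}
\item $a+y\in O$ whenever $a\in W$, $y\in Y$ and $|a|,|y|\le4\delta$;
\item if $y\in Y$, $|y|\le\delta$ and $W(y)\cap Y=\{0\}$, then $W(y)$ is the graph of a linear map $B_y:W\to Y$ of norm at most $1$.
\end{itemize}
Here we used that $W(y)\cap Y=\{0\}$ forces $\dim W(y)=j$.

\emph{Step 2: passing to slopes.} For $a\in W$ with $|a|\le\delta$, and $p\in Y$, define
\[
G_a(p)=\max_{y\in Y,\ |y|\le4\delta}\ \ip py-F(a+y).
\]
Each $G_a$ is convex and Lipschitz, and its subdifferential at $p$ is the set of maximizers. Write $C(p)$ for this set when $a=0$. Since $F$ is affine on $C(p)$, fact \ref{F} places $C(p)$ in a contact set. So $t$ takes a single value $\omega(p)$ on it. The map $C$ has a closed graph and values in a compact ball. Hence $\omega$ is continuous, and $\Omega=\{p:C(p)\subset\{|y|<\delta\}\}$ is open.

We show that $\omega$ is not locally constant on $\Omega$. Since $W\cap Y=\{0\}$, the point $(0,F(0))$ is extreme in the epigraph of $F$ over $\{y\in Y:|y|\le4\delta\}$. By Straszewicz's theorem \cite[Theorem 18.6]{Rock}, it is a limit of exposed points. So there is $p_1$ with $C(p_1)=\{y_1\}$ and $|y_1|<\delta$. Then $W(y_1)$ is a complement of $Y$. The derivative of $t$ at $y_1$ vanishes on $W(y_1)$, so it does not vanish on $Y$.

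On the ball of radius $4\delta$ in $Y$, the function $F_1=F-\ip{p_1}{\cdot}$ has the unique minimizer $y_1$. Choose $y_2\in Y$ with $t(y_2)\ne t(y_1)$, so close to $y_1$ that $\{F_1\le F_1(y_2)\}\subset\{|y|<\delta\}$. Choose $p_2$ with $y_2\in C(p_2)$. For $0\le\sigma<1$, any $y\in C((1-\sigma)p_1+\sigma p_2)$ minimizes
\[
(1-\sigma)F_1+\sigma\,(F-\ip{p_2}{\cdot}).
\]
The second term is minimized by $y_2$, so $F_1(y)\le F_1(y_2)$. Thus $[p_1,p_2)\subset\Omega$. As $\omega$ is continuous and $\omega(p_1)\neq\omega(p_2)$, there is an open ball $\Omega_0\subset\Omega$ on which $\omega$ is not constant.

\emph{Step 3: flats as gradients.} Let $a_1,\dots,a_j$ be an orthogonal basis of $W$ with $|a_i|=\delta$. For almost every $p\in\Omega_0$, define $\Phi(p)=(P,D_1,\dots,D_j)$ by
\[
P=\nabla G_0(p),\qquad D_i=a_i+\nabla G_{a_i}(p)-\nabla G_0(p).
\]
This map is bounded, and it is BV by \ref{B1}. Consider $p$ at which all these gradients exist. Then $C(p)=\{y\}$ with $y=P$, so $W(y)$ is the graph of $B_y$. The slope $p$ is the $Y$-component of a subgradient of $F$ at $y$ \cite[Theorem 23.9]{Rock}. By Step 1 and \ref{F}, this is also a subgradient at $y+a_i+B_ya_i$. Therefore $\nabla G_{a_i}(p)=y+B_ya_i$, and $D_i=a_i+B_ya_i\in W(y)$.

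It follows that $t$ is constant on $\{P+\sum_ic_iD_i:|c|\le1\}$. These sets lie in a fixed compact subset of $O$, so the same holds for every approximate limit $\tilde\Phi(p)$. In such a limit the $D_i$ remain independent, because $D_i\in a_i+Y$. This gives \ref{i} wherever $\tilde\Phi$ exists.

\emph{Step 4: choosing the slope.} Let $\mu=|\tilde{\mathrm D}\Phi|$ and write $\tilde{\mathrm D}\Phi=(H_0,\dots,H_j)\,\mu$. By \ref{B1}, at $\mu$-almost every $p$ the $H_i$ are symmetric operators on $Y$ and $H_0$ is positive semidefinite. Extend them by zero on $Y^\perp$.

The values of $\Phi$ lie in a compact subset of $O\times\V^j$. After a cutoff, \ref{B2} therefore applies to $t$ and to every $f\in\mathcal F$. By \ref{B2} and \ref{B3}, the measure $\nabla f(\tilde\Phi)\tilde{\mathrm D}\Phi$ is zero on $\{f(\tilde\Phi)=0\}$. As $\mathcal F$ is countable, \ref{iii} holds at $\mu$-almost every $p$.

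Finally, $\omega$ is continuous and equals $t\circ\nabla G_0$ almost everywhere. Hence $\mathrm D\omega=\tilde{\mathrm D}\omega=H_0\nabla t(\tilde P)\,\mu$. This measure is nonzero because $\omega$ is not constant. So \ref{ii} holds on a set of positive $\mu$-measure, and some $p$ has all the required properties.
\end{proof}

\subsection{A necessary size for curved objectives}

We next consider a model with one real parameter, whose objective is a curved function $\rho$ of $s+1$ risks. The minimax problem will be brought into this form in Section~\ref{sec:hard}.

\begin{definition}[Curved family]
Let $s\ge1$ and $N\ge2$. Let $\B$ be an $N$-dimensional space of smooth functions on $\R$, and put $\V=\B^{s+1}$. An \emph{$(s,N)$-curved family} consists of a nonempty open convex subset $\U$ of $R^\circ+\V$, where $R^\circ:\R\to\R^{s+1}$ is smooth, together with a smooth function $\rho$ on an open subset of $\R^{s+1}$ and a smooth function $t:\U\to\R$. For $R\in\U$, write
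\[
t=t(R),\qquad\gamma=\nabla\rho(R(t)),\qquad A=\nabla^2\rho(R(t)).
\]
We require, for all $R\in\U$:
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $(\rho\circ R)'(t)=0$ and $\kappa:=(\rho\circ R)''(t)>0$;
\item\label{C2} $\gamma\neq0$, and $\eta\cdot A\eta>0$ for all nonzero $\eta\perp\gamma$;
\item\label{C3} the only $b\in\B$ with $b(t)=b'(t)=\dots=b^{(N-1)}(t)=0$ is $b=0$.
\end{enumerate}
\end{definition}

Fix an inner product on $\V$, and use it to identify linear functionals with vectors. Differentiating the equation in \ref{C1} in a direction $D\in\V$ gives
\begin{equation}\label{eq:u}
-\kappa\,\ip{\nabla t(R)}{D}=u_R(D):=\gamma\cdot D'(t)+\big(AR'(t)\big)\cdot D(t).
\end{equation}
In particular, $\nabla t\ne0$ on $\U$ by \ref{C2} and \ref{C3}.

Knowing $t$ thus constrains one first derivative of the risks. We show that symmetry and curvature then force $s$ constraints on the second derivatives, and that these propagate to every higher order.

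\begin{prop}\label{prop:core}
Consider an $(s,N)$-curved family. Let $O\subseteq\U$ be nonempty, convex and relatively open, and suppose $t|_O$ has nowhere vanishing gradient. Let $F$ be convex on $O$, with $\dim W(R)\ge\dim\V-s(N-1)$ for all $R\in O$. Then $t$ is nonconstant on some contact set of $F$.
\end{prop}

\begin{proof}
Suppose not. For $r\ge0$, let $M_r(R,D_1,\dots,D_j)$ be the matrix whose $i$-th column stacks $D_i(t),D_i'(t),\dots,D_i^{(r)}(t)$, where $t=t(R)$. Apply Proposition~\ref{prop:osband}, with $\mathcal F$ consisting of all minors of all the $M_r$ and of the functions $u_R(D_i)$. Fix the resulting $R$, $D_i$ and $H_i$. Put $E=\spn(D_1,\dots,D_j)$, so that $\codim E\le s(N-1)$ in $\V$. Define
\[
H_D=\sum_i\alpha_iH_i\quad\text{for }D=\sum_i\alpha_iD_i,\qquad\qquad \xi(v)=\ip{\nabla t}{H_0v}\quad\text{for }v\in\V.
\]
The \emph{motion along $v$} moves $R$ with velocity $H_0v$ and each $D\in E$ with velocity $H_Dv$. It moves $t$ with velocity $\xi(v)$.

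Let $E_{-1}=E$, and for $r\ge0$ let
\[
E_r=\{D\in E:D(t)=\dots=D^{(r)}(t)=0\},\qquad T_r=\{D^{(r)}(t):D\in E_{r-1}\}^\perp\subseteq\R^{s+1}.
\]
Then $\dim E_{r-1}-\dim E_r=s+1-\dim T_r$, and $E_{N-1}=\{0\}$ by \ref{C3}. Hence
\begin{equation}\label{eq:count}
\codim E=\sum_{r=0}^{N-1}\dim T_r .
\end{equation}
A \emph{constraint of order $r$} is a functional $v(D)=\sum_{i\le r}c_i\cdot D^{(i)}(t)$ that vanishes on $E$. Its \emph{leading coefficient} is $c_r$, which may be zero. By linear algebra, $T_r$ is the set of all leading coefficients of constraints of order $r$. By \eqref{eq:u} and \ref{i}, $u=u_R$ is a constraint of order $1$ with leading coefficient $\gamma$. By \ref{ii}, $\xi(u)<0$.

\emph{Step 1: differentiating a constraint.} Let $v$ be a constraint of order $r$ with leading coefficient $c$. We claim that
\begin{equation}\label{eq:key}
\xi(v')\;c\cdot D^{(r+1)}(t)+\ip{v}{H_Dv'}=0\qquad\text{for all }D\in E_r,\ v'\in\V .
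\end{equation}
The coefficients of $v$ form a left null vector $\mathbf c$ of $M_r$. The coordinates of $D$ form a right null vector $\alpha$. Let $\dot M_r$ be the derivative of $M_r$ under the motion along $v'$. By \ref{iii}, all minors of size $\operatorname{rank}M_r+1$ have derivative zero. This implies $\mathbf c^\top\dot M_r\alpha=0$. Indeed, a change of bases replaces these minors by linear combinations of them, and when $M_r=\operatorname{diag}(I,0)$ their derivatives include all entries of the lower right block of $\dot M_r$. On the other hand,
\[
\mathbf c^\top\dot M_r\alpha=\sum_{i\le r}c_i\cdot\Big((H_Dv')^{(i)}(t)+\xi(v')D^{(i+1)}(t)\Big).
\]
Since $D\in E_r$, this is the left side of \eqref{eq:key}.

\emph{Step 2: constraints propagate.} Let $v$ be a constraint of order $r\ge1$ with leading coefficient $c$. Regard $u$ as a constraint of order $r$ as well. Its leading coefficient is $\gamma$ if $r=1$, and $0$ otherwise. Apply \eqref{eq:key} to the pairs $(v,u)$ and $(u,v)$, and subtract. The terms containing $H_D$ cancel by symmetry. We obtain
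\begin{equation}\label{eq:prop}
\xi(u)\,c-\xi(v)\,\gamma\in T_2\quad\text{if }r=1,\qquad\qquad\xi(u)\,c\in T_{r+1}\quad\text{if }r\ge2.
\end{equation}
As $\xi(u)\ne0$, it follows that
\begin{equation}\label{eq:chain}
T_1\subseteq T_2+\R\gamma,\qquad T_2\subseteq T_3\subseteq T_4\subseteq\cdots.
\end{equation}

\emph{Step 3: constraints of order zero.} Let $\eta\perp T_1$. For $\hat R\in R+E$ near $R$, property \ref{i} shows that $t(\hat R)=t$ and that $u_{\hat R}$ vanishes on $E$. Thus $\nabla\rho(\hat R(t))\in T_1$, so $\eta\cdot\nabla\rho(\hat R(t))=0$. Differentiating in $\hat R$ shows that
\[
v_\eta(D)=(A\eta)\cdot D(t)
\]
is a constraint of order $0$. Since $\gamma\in T_1$, condition \ref{C2} makes $A$ injective on $T_1^\perp$. Therefore
\begin{equation}\label{eq:low}
\dim T_0+\dim T_1\ge s+1 .
\end{equation}

\emph{Step 4: the sign of the curvature.} We claim that $\xi(v_\eta)\ne0$ for every nonzero $\eta\perp T_1$. Suppose that $v=v_\eta$ has $\xi(v)=0$. Under the motion along $v$, the point $t$ has velocity zero, and $\gamma$ has velocity $\dot\gamma=A\,(H_0v)(t)$. Let $D\in E_0$. Differentiate the equation $u_R(D)=0$, as \ref{iii} permits. Since $D(t)=0$, this gives
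\[
\dot\gamma\cdot D'(t)+\ip{u}{H_Dv}=0.
\]
Equation \eqref{eq:key}, with $r=0$ and $v'=u$, gives
\[
\xi(u)\,(A\eta)\cdot D'(t)+\ip{v}{H_Du}=0.
\]
Subtracting, we find $\dot\gamma-\xi(u)A\eta\in T_1$. Take the inner product with $\eta$, and note that $\eta\cdot\dot\gamma=\ip v{H_0v}$. Then
\[
0=\ip v{H_0v}-\xi(u)\;\eta\cdot A\eta .
\]
The right side is positive, because $H_0$ is positive semidefinite, $\xi(u)<0$ and $\eta\cdot A\eta>0$. This proves the claim. (The sign of the curvature, which distinguishes our problem from Example~\ref{ex:optimist}, is used only here.)

\emph{Step 5: counting.} By Step 4, the linear map $\eta\mapsto\xi(v_\eta)$ is injective on $T_1^\perp$. So $\dim T_1\ge s$. If $\dim T_1=s+1$, then \eqref{eq:chain} gives $\dim T_2\ge s$. Otherwise, choose a nonzero $\eta\perp T_1$ and regard $v_\eta$ as a constraint of order $1$ with leading coefficient $0$. Then \eqref{eq:prop} and Step 4 give $\gamma\in T_2$. Hence $T_1\subseteq T_2$, and again $\dim T_2\ge s$.

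By \eqref{eq:count}, \eqref{eq:chain} and \eqref{eq:low}, we get $\codim E\ge(s+1)+s(N-2)=s(N-1)+1$. This is a contradiction.
\end{proof}

In Proposition~\ref{prop:core}, the set $O$ may lie in any affine subspace. This is what allows us to treat several steps.

\begin{corollary}\label{cor:pipeline}
Consider an $(s,N)$-curved family, and identify $\U$ with a subset of $\PP$ by an injective affine map. Suppose that, on each input $R\in\U$, every step reached by a pipeline has a minimizer and every run outputs $t(R)$. Then the pipeline has size at least $s(N-1)+1$.
\end{corollary}

\begin{proof}
Suppose the size is at most $s(N-1)$. We construct minimizers $\theta_1,\theta_2,\dots$ and relatively open convex sets $\U=L_0\supseteq L_1\supseteq\cdots$ with three properties:
\begin{itemize}
\item $\theta_1,\dots,\theta_i$ is a valid start of a run for every input in $L_i$;
\item $\codim L_i\le k_1+\dots+k_i$, where $k_l$ is the dimension of step $l$;
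\item $t$ is nonconstant on $L_i$.
\end{itemize}
These hold for $i=0$. Given $L_{i-1}$, shrink it to a ball on which the restriction of $t$ has nonvanishing gradient. Step $i$ is determined by $\theta_1,\dots,\theta_{i-1}$. By Lemma~\ref{lem:flat}, on an open convex subset $O$ its negative Bayes risk satisfies
\[
\dim W(R)\ge\dim L_{i-1}-k_i\ge\dim\V-s(N-1).
\]
Proposition~\ref{prop:core} gives a contact set on which $t$ is nonconstant. Its dimension is at least $\dim L_{i-1}-k_i$. Let $L_i$ be its relative interior, and let $\theta_i$ be a minimizer at some point of $L_i$. By \ref{F}, $\theta_i$ is a minimizer on all of $L_i$.

After the last step, one run is valid for two inputs with different values of $t$. Its output is wrong for at least one of them.
\end{proof}

\subsection{A necessary size for minimax learning via maximal Bayes risk}\label{sec:hard}

The maximum in \eqref{eq:dro} may be piecewise linear, and then it has no curvature. We create curvature by minimizing over all coordinates of the model but one. By the minimax theorem, this adds the Bayes risk of those coordinates to the adversary's payoff (cf.\ \cite{GD,BD}). We arrange for this Bayes risk to be strictly concave in the adversary's choice.

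\begin{proof}[Proof of Theorem~\ref{thm:main}(I)]
Put $s=\min\{q,d-1\}$ and $N=n-2d+1\ge2$. Let $e_0,\dots,e_{d-1}$ be the standard basis of $\R^d$. Take nonzero reals $x_0,\dots,x_N$ with distinct absolute values and with both signs present. Let
\[
\Z=\{x_0e_0,\dots,x_Ne_0\}\cup\{\pm e_1,\dots,\pm e_{d-1}\}.
\]

The functions $\tau\mapsto\phi(x_l\tau)$ are linearly independent. Indeed, $\phi$ has infinitely many nonzero Taylor coefficients at $0$. A linear relation therefore gives $\sum_lc_lx_l^p=0$ for infinitely many $p$. This forces all $c_l$ to vanish, since otherwise the largest $|x_l|$ with $c_l\ne0$ dominates. So the functions
\[
b_l(\tau)=\phi(x_l\tau)-\phi(x_0\tau),\qquad l=1,\dots,N,
\]
span an $N$-dimensional space $\B$. They are analytic and independent, so their Wronskian has only isolated zeros.

\emph{The distributions.} Choose $\lambda^\circ$ in the relative interior of $\Lambda$. Since $s\le q$, there is an affine map that sends $\lambda^\circ$ to $0$ and $\Lambda$ onto a neighborhood $K$ of $0$ in $\R^s$. On probability vectors it has the form $\lambda\mapsto\beta=\sum_g\lambda_ga_g$, with $a_g\in\R^s$.

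Let $Q^\circ$ be a distribution with full support and mean zero that gives mass $\alpha=1/(4(d-1))$ to each of $\pm e_1,\dots,\pm e_{d-1}$. Fix $\epsilon>0$ with $\epsilon|a_{gi}|<\alpha$ for all $g$ and $i$. For small coefficients $c_{il}$, put
\begin{align*}
Q_0&=Q^\circ+\sum_{l=1}^Nc_{0l}\,(\delta_{x_le_0}-\delta_{x_0e_0}),\\
Q_i&=\epsilon\,(\delta_{e_i}-\delta_{-e_i})+\sum_{l=1}^Nc_{il}\,(\delta_{x_le_0}-\delta_{x_0e_0}),\qquad i=1,\dots,s,\\
P_g&=Q_0+\sum_{i=1}^sa_{gi}Q_i .
\end{align*}
Then $P\in\PP$. Let $R_i(\tau)=\sum_{l=0}^NQ_i(x_le_0)\phi(x_l\tau)$ and $R=(R_0,\dots,R_s)$. Write $R^\circ$ for the value of $R$ at $c=0$. As $c$ varies, $R$ ranges over a neighborhood of $R^\circ$ in $R^\circ+\B^{s+1}$, and $R\mapsto P$ is affine and injective.

\emph{The reduced objective.} Set $\beta_i=0$ for $i>s$. The risk of $w=(\tau,w_1,\dots,w_{d-1})$ under the mixture $\lambda$ is
\[
R_0(\tau)+\sum_{i=1}^s\beta_iR_i(\tau)+\sum_{i=1}^{d-1}\big[(\alpha+\epsilon\beta_i)\phi(w_i)+(\alpha-\epsilon\beta_i)\phi(-w_i)\big].
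\]
Each term of the last sum has Bayes risk $\chi(\beta_i)$, where
\[
\chi(b)=\min_{x\in\R}\ (\alpha+\epsilon b)\phi(x)+(\alpha-\epsilon b)\phi(-x),\qquad\epsilon|b|<\alpha.
\]
The function $\chi$ is concave and even. By the implicit function theorem it is smooth, and
\[
\chi''(0)=-\frac{2\epsilon^2\phi'(0)^2}{\alpha\,\phi''(0)}<0.
\]
The risk is convex in $w$ and affine in $\beta$, and $K$ is compact and convex. By the minimax theorem \cite{Sion}, minimizing the objective of \eqref{eq:dro} over $w_1,\dots,w_{d-1}$ therefore leaves $\rho(R(\tau))$ plus a constant, where
\[
\rho(h)=h_0+\max_{\beta\in K}\sum_{i=1}^s\big(\beta_ih_i+\chi(\beta_i)\big).
\]
For small $h_1,\dots,h_s$, the unconstrained maximizer lies in $K$. Then $\rho(h)=h_0+\sum_{i\ge1}\psi(h_i)$, where $\psi(x)=\max_b\,(bx+\chi(b))$ is smooth near $0$ with $\psi''>0$. The Hessian of $\rho$ is positive semidefinite, and its kernel is the $h_0$-axis. This axis is not orthogonal to $\nabla\rho$, so \ref{C2} holds.

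\emph{The minimizer.} We have $R_i^\circ=0$ for $i\ge1$, and $Q^\circ$ has mean zero. Hence $\rho\circ R^\circ$ has a nondegenerate minimum at $\tau=0$. For $R$ near $R^\circ$, the implicit function theorem gives a smooth $t(R)$ satisfying \ref{C1}. The function $\rho\circ R$ is convex, being a partial minimum of a convex function. So $t(R)$ is its unique minimizer, which is the $e_0$-coordinate of $w^*(P)$.

By \eqref{eq:u}, the derivative of $t$ at $R^\circ$ in the direction $(b_1,0,\dots,0)$ is $-\phi'(0)(x_1-x_0)/\kappa\ne0$. We can thus choose a ball $\U$ near $R^\circ$ on which $t$ avoids the zeros of the Wronskian. This gives \ref{C3}, so we have an $(s,N)$-curved family. By Corollary~\ref{cor:pipeline}, every reduction has size at least $s(N-1)+1=s(n-2d)+1$.
\end{proof}

\begin{remark}[Finding the weights is as hard]
Given weights $\lambda\in\Lambda$ of maximal Bayes risk, one convex step of dimension $d$ returns $w^*(P)$. A pipeline that finds only these weights must therefore have size at least $s(n-2d)+1-d$.
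\end{remark}

Replacing the maximum by a smooth function does not help. The next corollary covers the tilted group risk $\log\sum_ge^{ah_g}$ with $a>0$ \cite{TERM}, the power objective $\sum_gh_g^p$ with $p>1$ \cite{qFFL}, and the mean of the group risks plus a positive multiple of their variance \cite{REx}.

\begin{corollary}\label{cor:smooth}
Let $d=1$, $m\ge2$, and let $\phi$ be nonpolynomial. Let $\Z$ consist of $n\ge3$ nonzero reals of both signs with distinct absolute values. Let $\rho$ be smooth and convex on $(0,\infty)^m$. Suppose that at points with equal coordinates, $\nabla\rho$ has positive entries and $\nabla^2\rho$ is positive definite on $(\nabla\rho)^\perp$. Write $R_g(w)=\E_{P_g}\phi(wZ)$. Then a pipeline that returns a minimizer of $\rho(R_1(w),\dots,R_m(w))$ for all $P\in\PP$ has size at least $(m-1)(n-2)+1$.
\end{corollary}

\begin{proof}
Let $R^\circ$ be the risk vector when all groups share one distribution with full support and mean zero. Put $\gamma=\nabla\rho(R^\circ(0))$. By convexity,
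\[
\rho(R(w))\ge\rho(R^\circ(0))+\gamma\cdot\big(R(w)-R^\circ(0)\big).
\]
Hence $\rho\circ R^\circ$ has a unique, nondegenerate minimum at $0$, and $\rho\circ R$ is uniformly coercive for $R$ near $R^\circ$. For such $R$ the minimizer is therefore unique, depends smoothly on $R$, and satisfies \ref{C1} and \ref{C2}. Condition \ref{C3} is arranged as in the preceding proof. Apply Corollary~\ref{cor:pipeline} with $s=m-1$ and $N=n-1$.
\end{proof}

\subsection{A sufficient size}

To match the lower bound, we first learn the directions in which the adversary can move the distribution. Once these are known, the adversary acts as a fixed regularizer.

\begin{proof}[Proof of Theorem~\ref{thm:main}(II)]
Fix $\lambda^\circ\in\Lambda$ and a basis $\nu_1,\dots,\nu_q$ of $\spn(\Lambda-\lambda^\circ)$. The signed measures $Q_i=\sum_g\nu_{ig}P_g$ have total mass zero. They are thus determined by their values on a fixed set $\Z'$ of $n-1$ points. These $q(n-1)$ values form the unique minimizer of the convex step
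\[
\ell(\theta,g,z)=\sum_{i=1}^q\sum_{z'\in\Z'}\big(\theta_{iz'}-m\,\nu_{ig}\mathbf 1\{z=z'\}\big)^2 .
\]
Let $K=\{\beta:\lambda^\circ+\sum_i\beta_i\nu_i\in\Lambda\}$. The second step has parameter $w\in\R^d$ and loss
\[
\ell(w,g,z)=\lambda_g^\circ\,\phi(\ip wz)+\frac1m\max_{\beta\in K}\sum_{i=1}^q\beta_i\sum_{z'\in\Z}Q_i(z')\,\phi(\ip w{z'}).
\]
This loss is definable, and its risk is the objective of \eqref{eq:dro}. For the second claim, let the first step also learn $\sum_g\lambda_g^\circ P_g$. Its minimizer then determines the objective, and hence $w^*(P)$.
\end{proof}

\begin{corollary}[Characterization]\label{cor:char}
Fix $d\ge2$, $\Lambda$ and $\phi$. There is a finite $k$ such that every $\Z$ admits a reduction of size at most $k$ if and only if $\Lambda$ is a single point or $\phi$ is a polynomial.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:main}(I). If $\Lambda$ is a point, then \eqref{eq:dro} is itself a convex step of dimension $d$. If $\phi$ has degree $p$, then one least squares step of dimension $m\binom{d+p}{d}$ learns the moments of each group up to order $p$. These determine the objective.
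\end{proof}

A pipeline for distributions on $\R^d$ restricts to every finite $\Z$. In particular, no pipeline of finite size recovers worst-group logistic regression for two groups in the plane.

\section{Conclusion and open questions}

The minimax model is an ordinary risk minimizer under suitable group weights, but ordinary risk minimization cannot find those weights with a bounded number of parameters. A game with $d+q$ variables thus recovers a statistic for which any sequence of convex, identifiable or definable minimizations needs about $qn$ variables when $d>q$. This separates robustness over groups from robustness over divergence balls, where two auxiliary variables suffice.

Several questions remain. When $d\le q$, our lower and upper bounds have leading terms $(d-1)n$ and $qn$. What is the right coefficient, and how does it depend on the shape of $\Lambda$? Our lower bound shows that each small pipeline has a nonzero population error, but it does not quantify that error. Can convex pipelines of a fixed size make it arbitrarily small? If not, how fast must the size grow with the accuracy?

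\begin{thebibliography}{99}\small

\bibitem{AFP} L.~Ambrosio, N.~Fusco and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{BD} J.~Bailie and R.~Derr. Property elicitation on imprecise probabilities. arXiv:2507.05857, 2025.

\bibitem{BM} J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Mathematics of Operations Research} 44(2), 2019.

\bibitem{CLSS} R.~S. Chen, B.~Lucier, Y.~Singer and V.~Syrgkanis. Robust optimization for non-convex objectives. \emph{NeurIPS}, 2017.

\bibitem{Diana} E.~Diana, W.~Gill, M.~Kearns, K.~Kenthapadi and A.~Roth. Minimax group fairness: Algorithms and experiments. \emph{AIES}, 2021.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{DN} J.~C. Duchi and H.~Namkoong. Learning models with uniform performance via distributionally robust optimization. \emph{Annals of Statistics} 49(3), 2021.

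\bibitem{EKT} S.~Emmer, M.~Kratz and D.~Tasche. What is the best risk measure in practice? A comparison of standard measures. \emph{Journal of Risk} 18(2), 2015.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{FFW} J.~Finocchiaro, R.~Frongillo and B.~Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. \emph{NeurIPS}, 2021.

\bibitem{FZ} T.~Fissler and J.~F. Ziegel. Higher order elicitability and Osband's principle. \emph{Annals of Statistics} 44(4), 2016.

\bibitem{FK} R.~Frongillo and I.~A. Kash. Elicitation complexity of statistical properties. \emph{Biometrika} 108(4), 2021.

\bibitem{GD} P.~D. Gr\"unwald and A.~P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{Annals of Statistics} 32(4), 2004.

\bibitem{HJZ} N.~Haghtalab, M.~I. Jordan and E.~Zhao. On-demand sampling: Learning optimally from multiple distributions. \emph{NeurIPS}, 2022.

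\bibitem{Jia} J.~Jia. An unbounded gap between identification and identifiable elicitation: Central moments. arXiv:2610.24009, 2026.

\bibitem{REx} D.~Krueger et al. Out-of-distribution generalization via risk extrapolation (REx). \emph{ICML}, 2021.

\bibitem{LPS} N.~S. Lambert, D.~M. Pennock and Y.~Shoham. Eliciting properties of probability distributions. \emph{ACM EC}, 2008.

\bibitem{TERM} T.~Li, A.~Beirami, M.~Sanjabi and V.~Smith. Tilted empirical risk minimization. \emph{ICLR}, 2021.

\bibitem{qFFL} T.~Li, M.~Sanjabi, A.~Beirami and V.~Smith. Fair resource allocation in federated learning. \emph{ICLR}, 2020.

\bibitem{JTT} E.~Z. Liu et al. Just train twice: Improving group robustness without training group information. \emph{ICML}, 2021.

\bibitem{MSS} M.~Mohri, G.~Sivek and A.~T. Suresh. Agnostic federated learning. \emph{ICML}, 2019.

\bibitem{Osband} K.~H. Osband. \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley, 1985.

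\bibitem{RA} H.~G. Ramaswamy and S.~Agarwal. Convex calibration dimension for multiclass loss matrices. \emph{Journal of Machine Learning Research} 17, 2016.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk} 2(3), 2000.

\bibitem{Sagawa} S.~Sagawa, P.~W. Koh, T.~B. Hashimoto and P.~Liang. Distributionally robust neural networks for group shifts. \emph{ICLR}, 2020.

\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics} 8(1), 1958.

\bibitem{SB} A.~S\l owik and L.~Bottou. On distributionally robust optimization and data rebalancing. \emph{AISTATS}, 2022.

\end{thebibliography}

\end{document}
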